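# Uniqueness of Nonlinear Causal Reductions from Two Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can a nonlinear causal model have only one exact targeted reduction? Kekić, Schneider, Büchler, Schölkopf and Besserve state that, for additive noise with a zero-free Fourier transform, such a reduction is unique up to multiplicative and additive constants. Their argument takes the Fourier transform of a function not known to be integrable, and the classical way to justify such a step is Wiener's Tauberian theorem. We give a short, complete proof in which the deepest tool is Plancherel's theorem. The difference of two normalized reductions has mean zero and uniformly bounded variance under the interventions, and the variance bound places the whole argument in $L^2$. No assumption is added, and the same proof covers identifiability from the Gaussian consistency loss.

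## 1 Introduction

Targeted Causal Reduction (TCR) [1] explains a target quantity in a large causal model through a few learned causes. Kekić et al. [2] extend it to nonlinear maps and apply it to reinforcement learning policies. Before interpreting a learned cause, one has to ask: *could a different cause explain the target equally well?* Their main theoretical result [2, Prop. 4.1] rules this out for exact reductions of additive noise models.

Their proof compares interventional means. If $U$ is the noise and $h$ is the difference of two normalized reductions in noise coordinates, then $\mathbb E\,h(s+U)=0$ for every shift $s$. The Fourier transform of the noise density is then cancelled from this convolution equation. The cancellation is where the difficulty lies, since the equation can have nonzero solutions under the stated assumptions (Sec. 4). To complete the argument along classical lines, one has to control the growth of $h$, smooth it into a bounded function, and apply Wiener's Tauberian theorem [3].

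In this work, we replace that chain by a direct $L^2$ argument. Our contributions are (i) a self-contained proof of the uniqueness result at full strength, for measurable maps and arbitrarily heavy-tailed noise, (ii) a proof, by the same argument, of its variant for the Gaussian consistency loss, and (iii) an example showing that means alone cannot give either result. We also verify the accompanying existence result.

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2=L^2(\mathbb R^d;\mathbb C)$, and $k_y=k(\cdot-y)$ for a translate. The Fourier transform is $\hat k(\xi)=\int e^{-2\pi i\xi\cdot x}k(x)\,dx$. Plancherel's theorem says that it extends to a unitary operator on $L^2$. All mechanisms and reduction maps are Borel measurable, and "a.e." refers to Lebesgue measure. The symbols $\mathbf X_{\pi(1)},\mathbf X_{\pi(0)},\mathbf U_{\pi(1)},\mathbf U_{\pi(0)},\mathbf i_{\pi(1)}$ of [2] become $X_1,X_0,U,U_0,s$.

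### 2.1 Structural Causal Models (SCMs)

The *low-level model* is an acyclic additive noise SCM. Under the shift intervention $s\in\mathbb R^d$ it reads

$$
X_1:=f_1(X_1)+U+s,\qquad X_0:=f_0(X_0,X_1)+U_0,
\tag{2.1}
$$

with $U$ independent of $U_0$. By acyclicity, $\mathrm{id}-f_1$ is a composition of maps that each shift one coordinate by a function of the others. It is therefore a bijection, and by Fubini's theorem it preserves Lebesgue measure. With $g=(\mathrm{id}-f_1)^{-1}$ we have $X_1=g(s+U)$.

### 2.2 Targeted Causal Reduction (TCR)

A scalar target $Y=\tau_0(X_0)$ is given. A *constructive transformation* specifies a scalar cause $Z=\tau_1(X_1)$ and a scalar high-level intervention $j=\omega_1(s)$. The *high-level model* is

$$
Z:=W_1+j,\qquad Y:=\alpha Z+W_0,
\tag{2.2}
$$

with independent Gaussian variables $W_0,W_1$. We put $b=\mathbb EW_0$, $\sigma^2=\operatorname{Var}W_0$ and $m=\mathbb EW_1$.

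The transformation is *exact* [4] if, for every $s$, the law of $(\tau_0(X_0),\tau_1(X_1))$ in (2.1) equals the law of $(Y,Z)$ in (2.2) with $j=\omega_1(s)$. The maps are also required to be onto the high-level ranges, which plays no role in uniqueness.

## 3 Exact Solutions

The following is [2, Prop. 4.1], with the constants made explicit.

**Proposition 3.1 (Uniqueness).** *Suppose that (i) the low-level model is (2.1), and (ii) $U$ has a density $p$ whose Fourier transform has no zero. Let $(\tau_1,\omega_1)$ and $(\tau_1',\omega_1')$ be exact transformations for the same target, each with its own high-level model. Then*

$$
\alpha\tau_1(x)+b=\alpha'\tau_1'(x)+b'\qquad\text{for a.e. }x,
\tag{3.1}
$$

$$
\alpha(\omega_1(s)+m)+b=\alpha'(\omega_1'(s)+m')+b'\qquad\text{for every }s.
\tag{3.2}
$$

*In particular, if (iii) $\alpha,\alpha'\ne0$, the two transformations agree up to multiplicative and additive constants.*

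If $\tau_1$ and $\tau_1'$ are continuous, (3.1) holds everywhere. For measurable maps the exceptional set is unavoidable, because changing $\tau_1$ on a null set changes none of the laws involved.

**Intuition behind the proof.** Multiply the difference $h$ by a *band-limited* function $\varphi$, that is, one with compactly supported Fourier transform. We can deconvolve $\varphi$ by $p$, and the variance bound then puts $h\varphi$ in $L^2$. The mean condition expresses $h\varphi$ as an average of differences between similar products and their translates. Translation hardly changes low frequencies. The largest possible low-frequency part of $h\varphi$, over $\|\varphi\|\le1$, is therefore at most a fraction of itself, so it is zero. Modulating $\varphi$ carries this conclusion to every frequency. App. A.1 contains the full proof.

Exact transformations exist in the following family, due to [2, Prop. 4.2].

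**Proposition 3.2 (Existence).** *In (2.1), let the noise be Gaussian, and suppose that*

$$
f_0(x_0,x_1)=q(x_0)+B(x_1-f_1(x_1)),\qquad \tau_0(x_0)=a^\top(x_0-q(x_0))
$$

*for a function $q$, a matrix $B$ and a vector $a\neq0$. Then $\tau_1(x)=a^\top B(x-f_1(x))$ and $\omega_1(s)=a^\top Bs$ form an exact transformation.*

This is checked by substitution in App. A.2.

## 4 Case Study: Matching Means Is Not Enough

Take $d=2$, $f_1=0$ and $U=(N_1,N_2+D)$. Here $N_1,N_2,U_0$ are standard normal, $D$ is Bernoulli with parameter $1/3$, and all four are independent. Write $X_1=(V,T)$ and let $Y=X_0=V+U_0$. Assumption (ii) holds, because

$$
\hat p(\xi)=\tfrac13e^{-2\pi^2|\xi|^2}\,(2+e^{-2\pi i\xi_2})\ne0 .
$$

The cause $Z=V$ is exact, with $\omega_1(s)=s_1$ and $\alpha=1$.

Now let $r(t)=2^t\cos(\pi t)$. Since $r(t+1)=-2r(t)$, we have $\mathbb E\,r(t+D)=0$ for all $t$. Hence $\mathbb E\,r(T)=0$ under every shift, and the Gaussian tails make this expectation absolutely convergent. The cause $V+r(T)$ thus has exactly the interventional means of $V$, yet it is not an affine function of $V$.

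This second cause is not exact, so Prop. 3.1 is unaffected. It does satisfy all the mean identities used in [2, App. B.1]. A complete proof must therefore use some further consequence of exactness, and ours uses one variance bound.

## 5 Related Work

The propositions, the passage to noise coordinates and the equation $\mathbb E\,h(s+U)=0$ are due to Kekić et al. [2], who build on linear TCR [1] and on exact transformations [4]. We know of no other proof of their uniqueness result. Our comments and numbering refer to their arXiv text of July 2025; we have not compared it with the conference version.

For bounded $h$, the fact that this equation forces $h=0$ is the dual form of Wiener's theorem [3]. In statistics it is known as bounded completeness of a location family [5]. Mattner [6] showed that such families need not be complete, and Sec. 4 is an instance of that phenomenon. Short treatments of Wiener's theorems include Korevaar's proof by distributions [7], Kac's proof under an additional moment condition [8], and Newman's proof of the $1/f$ theorem [9].

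Absorbing a small translation error, as we do in Step 3, is a classical idea. It underlies the proof of Wiener's theorem in Rudin [10, Ch. 9] and Sjöstrand's commutator method [11], which are the closest antecedents of our argument that we know. The analytic fact proved in Steps 2–4 also follows from Wiener's theorem after smoothing, so we claim only the route. One deconvolution in $L^2$ provides both the integrability and the cancellation, and no distributions, mollifiers, partitions of unity or inverses in $L^1$ are needed.

## 6 Discussion

Our proof is somewhat longer than the formal cancellation in [2]. Its economy lies in dispensing with the theory needed to make that cancellation valid. For bounded $h$, Steps 2–4 by themselves prove the form of Wiener's theorem that the classical route would have to cite.

The proof also isolates what identifies the cause: the residual $Y-\alpha Z-b$ is centered and has uniformly bounded variance across interventions. Gaussianity, the form of $f_0$ and the independence of $U$ and $U_0$ are not used. For cyclic models with a measurable solution $X_1=g(s+U)$, the argument still gives $h=0$ a.e., so (3.1) holds almost surely under each intervention. As in [2], the shifts must range over the whole space, and we make no claim for finitely many interventions.

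# Appendix

## A Proofs of Main Text Results

### A.1 Uniqueness of Exact Transformation

*Proof of Prop. 3.1.* Both sides of (3.2) equal the mean of $Y$ under the shift $s$. Since $g$ preserves Lebesgue measure, (3.1) amounts to $h=0$ a.e., where

$$
h=(\alpha\tau_1+b-\alpha'\tau_1'-b')\circ g .
$$

**Step 1: two moments.** In the low-level model under the shift $s$,

$$
h(s+U)=(Y-\alpha'Z'-b')-(Y-\alpha Z-b).
$$

By exactness, the two brackets are distributed as $W_0'-b'$ and $W_0-b$. With $C=\sigma+\sigma'$, we obtain for every $s$

$$
\mathbb E\,h(s+U)=0,\qquad \mathbb E\,h(s+U)^2\le C^2 .
\tag{A.1}
$$

**Step 2: the variance gives integrability.** Fix $R>0$. Let $L^2_R$ be the translation-invariant space of $L^2$ functions whose Fourier transform vanishes outside $\{|\xi|\le R\}$. As $\hat p$ is continuous and has no zero, $c=\min_{|\xi|\le R}|\hat p(\xi)|$ is positive. For $\varphi\in L^2_R$, define $k\in L^2_R$ by $\hat k=\hat\varphi/\hat p$. Then

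$$
\varphi=p*k=\mathbb E\,k_U,\qquad \|k\|\le\|\varphi\|/c .
$$

Jensen's inequality, Tonelli's theorem and (A.1) give

$$
\|h\varphi\|^2\le\mathbb E\|hk_U\|^2=\int|k(x)|^2\,\mathbb E\,h(x+U)^2\,dx\le (C/c)^2\|\varphi\|^2 .
\tag{A.2}
$$

Thus multiplication by $h$ is a bounded operator from $L^2_R$ to $L^2$.

**Step 3: the mean removes low frequencies.** By (A.1), the quantity $(hk_U)(x+U)=h(x+U)k(x)$ has mean zero. Hence $h\varphi=\mathbb E\big[hk_U-(hk_U)(\cdot+U)\big]$, and taking Fourier transforms yields

$$
\widehat{h\varphi}(\xi)=\mathbb E\Big[(1-e^{2\pi i\xi\cdot U})\,\widehat{hk_U}(\xi)\Big].
\tag{A.3}
$$

The interchange is valid because, by Step 2, $y\mapsto hk_y$ is a bounded continuous map into $L^2$, so the expectations are $L^2$-valued integrals.

By dominated convergence, we can choose $\varepsilon>0$ with

$$
\theta:=\mathbb E\min(2,\,2\pi\varepsilon|U|)<c .
$$

Let $M$ be the norm of the operator $A:L^2_R\to L^2$ given by $A\varphi=\mathbf 1_{\{|\xi|\le\varepsilon\}}\widehat{h\varphi}$. It is finite by (A.2). Since $|1-e^{it}|\le\min(2,|t|)$, (A.3) gives

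$$
\|A\varphi\|\le\mathbb E\big[\min(2,\,2\pi\varepsilon|U|)\,\|Ak_U\|\big]\le\theta M\|k\|\le\frac{\theta}{c}\,M\|\varphi\| .
$$

So $M\le(\theta/c)M$, which forces $M=0$. As $R$ was arbitrary, $\widehat{h\varphi}$ vanishes a.e. near the origin for every band-limited $\varphi\in L^2$.

**Step 4: modulation.** Let $w(x)=\prod_{l=1}^d(\sin x_l)/x_l$. This $L^2$ function is band-limited and nonzero a.e. For any $\eta\in\mathbb R^d$, the function $\varphi(x)=e^{-2\pi i\eta\cdot x}w(x)$ is band-limited too, and $\widehat{h\varphi}(\xi)=\widehat{hw}(\xi+\eta)$. By Step 3, $\widehat{hw}$ vanishes a.e. near every point $\eta$. Therefore $hw=0$ in $L^2$, and $h=0$ a.e. $\qquad\blacksquare$

### A.2 Analytical Solution

*Proof of Prop. 3.2.* Substituting (2.1) into the definitions of $Z$ and $Y$ gives

$$
Z=a^\top BU+\omega_1(s),\qquad Y=Z+a^\top U_0 .
$$

This is (2.2) with $\alpha=1$ and the independent Gaussian variables $W_1=a^\top BU$ and $W_0=a^\top U_0$.

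It remains to check surjectivity. By acyclicity, $\mathrm{id}-f_1$ and $\mathrm{id}-q$ are bijections. Hence $\tau_0$ is onto $\mathbb R$, and so are $\tau_1$ and $\omega_1$ when $a^\top B\neq0$. If $a^\top B=0$, the cause is degenerate, and we take $\{0\}$ as the range of $Z$ and $j$. The maps $\tau_0$ and $\tau_1$ depend on disjoint variables, so the pair is onto the product of their ranges. $\qquad\blacksquare$

## B Additional Theoretical Results

The Gaussian consistency loss of [1, 2] replaces the low-level law of $(Y,Z)$ by the Gaussian law with the same mean and covariance. It then averages the Kullback–Leibler divergence to the high-level law over a prior on $s$. Our proof also yields [2, Prop. D.1].

**Proposition B.1 (Identifiability from the Gaussian loss).** *Assume (i) and (ii) of Prop. 3.1, and let the prior have a strictly positive density. If two constructive transformations for the same target have zero loss, then (3.1) holds for a.e. $x$ and (3.2) holds for a.e. $s$.*

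*Proof.* Zero loss implies that, for a.e. $s$, the low-level and high-level laws of $(Y,Z)$ have the same mean and covariance, and likewise for $(Y,Z')$. These moments determine the mean of $Y$ and the means and variances of the residuals in Step 1. Hence (3.2) and (A.1) hold for a.e. $s$. Steps 2–4 use (A.1) only under an integral and in an identity between $L^2$ functions, so they apply unchanged. $\qquad\blacksquare$
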